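# Probability of Quota Violations in Biproportional Divisor Methods with Guaranteed Seats: The Large-House Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many apportionment systems prescribe seat totals for both districts and parties while guaranteeing a seat to very small states. This paper determines how often divisor methods violate quota in such systems, when the number of states is fixed, the populations have a density, and the house size tends to infinity. The results cover the five classical methods.

Under any nondegenerate system of group guarantees, the limiting deviation from quota is uniform on a translated Voronoi cell. For biproportional systems we compute its joint moment generating function as a determinant and show that it is strictly sub-Gaussian. When district and party shares are independent, each deviation is an explicit bias plus a sum of independent uniform variables. In large square tables with comparable shares, Webster's method has an exponentially small limiting probability of violating quota, while the Adams and Jefferson methods need not. Finally, the chain of seat transfers caused by one guaranteed seat is a loop-erased random walk. This last law is exact at finite house sizes under a scale-invariant model, conditioned on an apportionment that gives every ordinary state at least two seats.

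## 1. Introduction and Foundations

### 1.1 Background on Apportionment

Let $E$ be a set of $n$ states with populations $p_e>0$, and let $M$ be the house size. A *divisor method* is specified by a strictly increasing function $\delta$ that is positive on the positive integers. With nonzero allocations, every state starts with one seat. Each further seat goes to the state with the largest priority value $p_e/\delta(s)$, where $s$ is its current number of seats. Unless stated otherwise, we assume

$$\delta(s)=s+\beta+o(1)\qquad(s\to\infty).\tag{1}$$

| Method | $\delta(s)$ | $\beta$ |
|---|---|---|
| Adams | $s$ | $0$ |
| Dean | $2s(s+1)/(2s+1)$ | $1/2$ |
| Huntington-Hill | $\sqrt{s(s+1)}$ | $1/2$ |
| Webster | $s+1/2$ | $1/2$ |
| Jefferson | $s+1$ | $1$ |

A state with $a_e$ seats and quota $q_e$ has a *quota violation* if $a_e\notin\{\lfloor q_e\rfloor,\lceil q_e\rceil\}$. Equivalently, $|a_e-q_e|\ge1$.

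Wunder and Cutrone (2026) computed the probability of a violation for three states when the smallest owes its seat to the guarantee. They proposed extending the analysis to combined constraints, such as regional minimums and multi-member districts. We carry out this extension for large houses.

### 1.2 Guarantees and Nonzero Allocations

Besides the *ordinary* states in $E$, we allow a fixed number of *negligible* states. These represent states with vanishingly small populations. Each receives exactly one seat, is ignored when quotas are computed, and is never counted as a violation.

**Definition 1.1.** A *guarantee* requires a group $S$ of states to receive either exactly or at least $g_S=g_S(M)$ seats, where $g_S$ is an integer and $g_S/M\to\gamma_S$. The house size is one exact guarantee. Let $h_S$ be the number of negligible states in $S$.

1. The *quota* $q\in\mathbb R_{\ge0}^E$ minimizes $\sum_e q_e\ln(q_e/p_e)$ subject to the guarantees at levels $g_S$.
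2. The *apportionment* $a\in\mathbb Z_{\ge1}^E$ maximizes $\prod_e\prod_{s=1}^{a_e-1}\bigl(p_e/\delta(s)\bigr)$ subject to the guarantees at levels $g_S-h_S$. Ties are broken by a fixed rule.

If the house size is the only guarantee, these are the standard quota and the output of the priority algorithm.

**Definition 1.2.** Discard redundant exact guarantees. Let $B$ be an $r\times n$ matrix of rank $r<n$ whose rows are the indicator vectors of all remaining exact guarantees and some minimum guarantees. Let $g,\gamma,h$ be the corresponding vectors, and assume $g-h\in B\mathbb Z^E$.

The vector $p$ is *regular* for $B$ if there is $\lambda\in\mathbb R^r$, positive on the minimum guarantees, such that

$$w_e=p_e\exp\bigl((B^\top\lambda)_e\bigr)$$

satisfies $Bw=\gamma$, and $\sum_{e\in S}w_e>\gamma_S$ for every minimum guarantee outside $B$. We call $w$ the vector of *limiting shares*.

Regularity says that the guarantees in $B$ bind strictly and the others are slack.

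**Definition 1.3.** A *two-way system* is a connected bipartite multigraph $G$ containing a cycle. Its vertices are *districts* and *parties*, and its edges are the ordinary states. Every vertex has an exact seat total, and some positive vector attains the limiting totals. Each negligible state also belongs to one district and one party. A *$k\times m$ table* has $k\ge2$ districts, $m\ge2$ parties, and one ordinary state for each pair.

In a table, the states are party lists, $q$ is the fair share of Balinski and Demange (1989), and $a$ is the biproportional apportionment. In any two-way system, $B$ is the incidence matrix with one row deleted, $B\mathbb Z^E=\mathbb Z^r$, and every $p$ is regular by Lagrange multipliers. The classical problem is the case of two vertices joined by $n$ parallel edges.

## 2. Main Results

**Definition 2.1.** Given $w>0$, put

$$D=\operatorname{diag}(w),\qquad \|x\|^2=\sum_e x_e^2/w_e,\qquad K=\ker B,\qquad \Lambda=K\cap\mathbb Z^E.$$

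The orthogonal projection onto $K$ in this norm is $\Pi=I-DB^\top(BDB^\top)^{-1}B$. Define the *Voronoi cell* and the *bias* by

$$V=\{z\in K:\|z\|\le\|z+v\|\text{ for all }v\in\Lambda\},\qquad c=(\tfrac12-\beta)\Pi\mathbf 1-DB^\top(BDB^\top)^{-1}h .$$

Throughout, $z$ is uniform on $V$ given $w$.

**Theorem 4.2 (Large-House Law).** *Suppose $p$ has a density and is almost surely regular for $B$. As $M\to\infty$, the pair $(p,a-q)$ converges in distribution to $(p,z+c)$, and*

$$\Pr(\text{quota violation})\longrightarrow\Pr\bigl(\max_e|z_e+c_e|\ge1\bigr).\tag{2}$$

The next three theorems describe this limit for a given $w$ in a two-way system. Put

$$\Phi(t)=\frac{\sinh(t/2)}{t/2},\qquad \kappa(t)=\frac t2\coth\frac t2,\qquad \Phi(0)=\kappa(0)=1.$$

For $t\in\mathbb R^E$, let $L_t$ be the Laplacian of $G$ with conductances $w_e\kappa(t_e)$. Let $A_t$ be the antisymmetric matrix whose entry at district $i$ and party $j$ is $\frac12\sum_{e\text{ joining }i,j}w_et_e$, with zero entries between two districts or two parties. Delete the row and column of a root vertex $o$ from both matrices. Write $L=L_0$ and $\rho_e=1-\Pi_{ee}$.

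**Theorem 5.2 (Determinant Formula).** *In a two-way system, let $\xi\in\mathbb R^E$ and $t=\Pi^\top\xi$. Then*

$$\mathbb E\exp(\xi\cdot z)=\frac{\det(L_t+A_t)}{\det L}\prod_e\Phi(t_e)\ \le\ \exp\bigl(\tfrac12\operatorname{Var}(\xi\cdot z)\bigr),\tag{3}$$

*and, with $\|\cdot\|_F$ the Frobenius norm,*

$$\operatorname{Var}(\xi\cdot z)=\frac1{12}\sum_e(1+2\rho_e)t_e^2+\|L^{-1/2}A_tL^{-1/2}\|_F^2.\tag{4}$$

**Theorem 5.4 (Independent Shares).** *In a $k\times m$ table, suppose $w_{ij}=x_iy_j$ with $\sum x_i=\sum y_j=1$. Then*

$$z_{ij}\overset{d}{=}U+x_i\sum_{s=1}^{k-2}U_s+y_j\sum_{s=1}^{m-2}U'_s+x_iy_j\sum_{s=1}^{(k-2)(m-2)}U''_s,\tag{5}$$

*where all variables on the right are independent and uniform on $[-\frac12,\frac12]$. Without negligible states,*

$$c_{ij}=(\tfrac12-\beta)(kx_i-1)(my_j-1).\tag{6}$$

**Theorem 5.5 (Large Tables).** *Consider a $k\times m$ table with $\max w/\min w\le R$ and $N_0$ negligible states. Put $\mu=\min(k,m)$. Every state satisfies*

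$$\Pr(|z_e+c_e|\ge1)=\min\{1,(|c_e|-\tfrac12)_+\}+O_R\bigl(\sqrt{(\ln\mu)/\mu}\bigr).\tag{7}$$

*If $\beta=\frac12$ and $\mu\ge8RN_0$, then*

$$\Pr\bigl(\max_e|z_e+c_e|\ge1\bigr)\le2km\exp\bigl(-\mu/(32R^3)\bigr).\tag{8}$$

The last theorem identifies who pays for a guaranteed seat. For a path $P$ from a district to a party, let $\chi_P$ equal $+1,-1,\dots,+1$ on its successive edges and $0$ elsewhere.

**Theorem 5.6 (Chain of Transfers).** *In a two-way system, add one negligible state in district $i$ and party $j$, keeping all seat totals fixed. Let $a$ and $a'$ be the old and new apportionments of the ordinary states.*

1. *If $p$ has a density, then $(p,a'-a)$ converges in distribution to $(p,-\chi_P)$ as $M\to\infty$. Given $p$, the path $P$ is the loop-erased random walk from $i$ to $j$ with conductances $w$.*
2. *Fix $M$ and a feasible $a$ with every $a_e\ge2$. The function $\delta$ need not satisfy (1). Let $\ln p$, modulo rescaling of districts and parties, be uniform on the region that yields $a$. Then $a'-a=-\chi_P$ almost surely, where $P$ has exactly the law of the loop-erased random walk from $i$ to $j$ with conductances $1/\ln\bigl(\delta(a_e)/\delta(a_e-1)\bigr)$.*

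## 3. Assumptions and Background Information

The states and groups stay fixed as $M\to\infty$. In particular, Theorem 5.5 concerns the law obtained after this limit. Since $B$ is integral, $\Lambda$ spans $K$. The cell $V$ is a symmetric convex polytope and, up to a null set, a fundamental domain for $\Lambda$. We normalize its volume to be $1$.

We use the following known results.

**Theorem 3.1** (Gaffke and Pukelsheim, 2008). *In a two-way system, a feasible $a$ is optimal if and only if some vector $\varphi$ satisfies*

$$\delta(a_e-1)\le p_e\exp\bigl((B^\top\varphi)_e\bigr)\le\delta(a_e)\quad\text{for all }e,$$

*where $\delta(0)$ is read as $0$.*

**Theorem 3.2** (Matrix-tree theorem; Tutte, 1948). *In a weighted directed graph, form a matrix indexed by the vertices other than $o$. Its $(v,v)$ entry is the weight entering $v$, and its $(v,v')$ entry is minus the weight from $v'$ to $v$. Its determinant is the sum, over spanning trees directed away from $o$, of the products of their arc weights.*

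In particular, $\Pr(T)=\prod_{e\in T}w_e/\det L$ is a probability distribution on the spanning trees of $G$. We call $T$ the *weighted spanning tree*.

**Theorem 3.3** (Pemantle, 1991; Wilson, 1996). *Run a random walk from $i$ until it reaches $j$, choosing edges in proportion to their conductances, and erase loops as they form. The resulting path has the law of the path from $i$ to $j$ in the weighted spanning tree.*

## 4. The Large-House Law under Arbitrary Guarantees

### 4.1 Reduction to a Closest Lattice Point

The total number of seats is fixed, so replacing $p$ by $Mp$ changes neither $a$ nor $q$. The equation $Bw=\gamma$ has invertible Jacobian $BDB^\top$ in $\lambda$. By the implicit function theorem, the regular vectors form an open set, and for large $M$ the equation with right side $g/M$ has a nearby solution $\lambda_M$. The Karush-Kuhn-Tucker conditions then give

$$q_e=Mp_e\exp\bigl((B^\top\lambda_M)_e\bigr).$$

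Moreover, $\lambda_M\to\lambda$ and $q/M\to w$, together with all derivatives in $p$, uniformly on compact sets of regular vectors.

**Lemma 4.1.** *Put $z_M=a-q-c$. Uniformly on compact sets of regular vectors, for large $M$ the vector $z_M$ is bounded, lies in $K$, and satisfies*

$$\|z_M\|^2\le\min_{v\in\Lambda}\|z_M+v\|^2+o(1).$$

*Proof.* Let $F_e$ be the convex function on the positive integers with minimum $0$ and increments $F_e(s+1)-F_e(s)=\ln(\delta(s)/q_e)$. Taking logarithms in Definition 1.1 shows that $a$ minimizes

$$\sum_eF_e(a_e)+\lambda_M\cdot(Ba-g+h).\tag{9}$$

For bounded $s-q_e$, assumption (1) gives

$$M\bigl(F_e(s+1)-F_e(s)\bigr)=\frac{s+\beta-q_e}{w_e}+o(1).$$

Thus $F_e$ attains its minimum within bounded distance of $q_e$. On any bounded range of $s-q_e$,

$$MF_e(s)=\frac{(s-q_e+\beta-\frac12)^2}{2w_e}-C_{e,M}+o(1),\tag{10}$$

where $C_{e,M}$ is bounded and does not depend on $s$.

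Since $B(q+c)=g-h\in B\mathbb Z^E$, there is an integer vector $a^0$ with $Ba^0=g-h$ at bounded distance from $q$. Every such vector is feasible for large $M$, because the other guarantees have slack of order $M$. By (10), the minimum of (9) is therefore $O(1/M)$.

Both terms of (9) are nonnegative on feasible vectors. The second is bounded away from zero if a minimum guarantee in $B$ is exceeded. Hence $Ba=g-h$, so $z_M\in K$. Also $F_e(a_e)=O(1/M)$, and (10) together with convexity shows that $a-q$ is bounded.

By (10) again, $a$ minimizes $\|a-q+(\beta-\frac12)\mathbf 1\|^2$ up to $o(1)$ among the vectors $a+v$ with bounded $v\in\Lambda$. Finally,

$$a-q+(\beta-\tfrac12)\mathbf 1=z_M+\bigl(c+(\beta-\tfrac12)\mathbf 1\bigr).$$

The last summand lies in the image of $DB^\top$, which is orthogonal to $K$. The claim follows from the Pythagorean theorem. ∎

### 4.2 The Limiting Distribution

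**Theorem 4.2.** *If $p$ has a density and is almost surely regular for $B$, then $(p,a-q)$ converges in distribution to $(p,z+c)$, and (2) holds.*

*Proof.* Condition on $Bp$, so that $p$ has a density on a translate of $K$. Choose integer vectors $a^M$, not depending on $p$, with $Ba^M=g-h$. By Lemma 4.1, with probability tending to one,

$$z_M\equiv a^M-q-c\pmod\Lambda .$$

A nontrivial character of $K/\Lambda$ has the form $x\mapsto\exp(2\pi\mathrm i\,\xi\cdot x)$ with $0\ne\xi\in K$. Its value at $a^M-q-c$ is a constant of modulus one times $\exp(-2\pi\mathrm i\,\xi\cdot(c+q))$.

Differentiating Definition 1.2 shows that the derivative of $w$ in a direction $v\in K$ is $\Pi D(v/p)$, with coordinatewise division. If this vanishes, then $v/p=B^\top\nu$ for some $\nu$. Then $B\operatorname{diag}(p)B^\top\nu=Bv=0$, so $v=0$. The derivative is therefore an automorphism of $K$, and $\xi\cdot w$ has no critical point.

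Since $q/M\to w$ with derivatives, one integration by parts gives

$$\int\eta(p)\exp\bigl(-2\pi\mathrm i\,\xi\cdot(c+q)\bigr)\,dp=O(1/M)$$

for every smooth $\eta$ compactly supported in the regular set. By approximation, the integral tends to zero for every integrable $\eta$. Weyl's criterion shows that the class of $z_M$ is asymptotically uniform on $K/\Lambda$ and independent of $p$.

By Lemma 4.1, the pairs $(p,z_M)$ are tight, and the second coordinate of every subsequential limit lies in $V$. Its class is uniform given $p$, so it is uniform on $V$. This proves the convergence in distribution.

If coordinate $e$ vanishes on $K$, then $a_e-q_e$ equals the constant $c_e$ with probability tending to one. Otherwise $\Pr(|z_e+c_e|=1)=0$. This gives (2). ∎

**Corollary 4.3.** *Under the hypotheses of Theorem 4.2 and without negligible states, $\beta=\frac12$ minimizes the limit in (2). For $\beta=\frac12$, the limit with negligible states is at least the limit without them.*

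*Proof.* We use the argument of Anderson (1955). The convex sets $V_c=\{z\in V:\max_e|z_e+c_e|<1\}$ satisfy $V_{-c}=-V_c$ and $\frac12(V_c+V_{-c})\subseteq V_0$. The Brunn-Minkowski inequality gives $\operatorname{vol}V_c\le\operatorname{vol}V_0$. Finally, $c=0$ when $\beta=\frac12$ and $h=0$. ∎

**Remark 4.4.** The proof conditions on $Bp$. Thus the totals in a two-way system may themselves be apportioned from the district and party populations, as is done in practice.

**Remark 4.5.** Take one negligible state and two ordinary states with shares $x>\frac12$ and $1-x$, and let $0\le\beta\le1$. Both coordinates of $z$ are uniform on $[-\frac12,\frac12]$. The two biases are $-\frac12\mp(1-\beta)(2x-1)$, so the limiting violation probability is $(1-\beta)(2x-1)$.

If the ratio of the two populations is uniform on $(0,1)$, then $x$ has density $x^{-2}$ on $(\frac12,1)$. Averaging gives $(1-\beta)(2\ln2-1)$, which recovers all three constants of Wunder and Cutrone.

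## 5. Probability of Quota Violations in Two-Way Systems

Orient every edge from its district to its party. Changing the signs of the district rows of $B$ and $h$ leaves $K,\Lambda,\Pi,c$ unchanged. We may therefore take $B$ to be the signed incidence matrix with row $o$ deleted. Writing $b_e$ for its columns, we have

$$L=BDB^\top,\qquad \rho_e=w_e\,b_e^\top L^{-1}b_e\in[0,1].$$

A negligible state in district $i$ and party $j$ changes $c$ by $-(I-\Pi)\chi_P$, for any path $P$ from $i$ to $j$. The vector $(I-\Pi)\chi_P$ does not depend on $P$. It is the unit electrical current from $i$ to $j$.

This section also covers regional minimums whose binding groups form two families, each consisting of nested or disjoint sets. Fixing the totals in such a family is equivalent to fixing the totals in a partition. If the resulting graph is disconnected, its components are treated separately.

### 5.1 A Spanning Tree Representation

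For a spanning tree $T$ and $e\in T$, put $\sigma_e^T=1$ if $e$ points away from $o$, and $\sigma_e^T=-1$ otherwise. The tiling behind the next lemma is known in tropical geometry (An, Baker, Kuperberg and Shokrieh, 2014; de Jong and Shokrieh, 2023). We include a short proof.

**Lemma 5.1.** *We have $V=\Pi[-\frac12,\frac12]^E$. Let $T$ be the weighted spanning tree. Put $u_e=\sigma_e^T/2$ on $T$, and choose the other $u_e$ independently and uniformly in $[-\frac12,\frac12]$. Then $\Pi u$ is uniform on $V$.*

*Proof.* For $u$ in the cube and $v\in\Lambda$,

$$|\langle\Pi u,v\rangle|=|\langle u,v\rangle|\le\sum_e\frac{|v_e|}{2w_e}\le\tfrac12\|v\|^2 .$$

Hence $\Pi u\in V$.

Let $C_T$ be the face of the cube on which $u_e=\sigma_e^T/2$ for $e\in T$. The coordinates outside $T$ identify $\Lambda$ with $\mathbb Z^{E\setminus T}$. The volume of $\Pi C_T$ is therefore the principal minor of $\Pi$ on $E\setminus T$. By the identity $\det(I-XY)=\det(I-YX)$, this minor equals

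$$\frac{\det\bigl(L-\sum_{e\notin T}w_eb_eb_e^\top\bigr)}{\det L}=\frac{\prod_{e\in T}w_e}{\det L}=\Pr(T).$$

Suppose $\Pi u=\Pi u'$, with $u$ and $u'$ in the relative interiors of $C_T$ and $C_{T'}$. Then $u'-u=DB^\top\varphi$ for a function $\varphi$ on the vertices with $\varphi(o)=0$. On $T$ we have $\sigma_e^T(u'_e-u_e)\le0$. So $\varphi$ does not increase along $T$ away from $o$, and $\varphi\le0$. The same argument on $T'$ gives $\varphi\ge0$. Thus $u=u'$ and $T=T'$.

The sets $\Pi C_T\subseteq V$ have disjoint interiors and total volume $1$. They therefore tile $V$, which proves both assertions. ∎

### 5.2 The Determinant Formula

**Theorem 5.2.** *In a two-way system, (3) and (4) hold for every $\xi\in\mathbb R^E$.*

*Proof.* The function $\Phi$ is the moment generating function of the uniform law on $[-\frac12,\frac12]$. Put

$$\psi(t)=\frac{\exp(t/2)}{\Phi(t)}=\kappa(t)+\frac t2 .$$

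Since $\xi\cdot\Pi u=t\cdot u$, Lemma 5.1 gives

$$\mathbb E\exp(\xi\cdot z)=\frac{\prod_e\Phi(t_e)}{\det L}\sum_T\prod_{e\in T}w_e\psi(\sigma_e^Tt_e).$$

Apply Theorem 3.2 with weight $w_e\psi(t_e)$ along $e$ and weight $w_e\psi(-t_e)$ against $e$. We have $BDt=BD\Pi^\top\xi=0$, so $\sum_{e\ni v}w_et_e=0$ at every vertex $v$. The weight entering $v$ is therefore $\sum_{e\ni v}w_e\kappa(t_e)$. The matrix in Theorem 3.2 is then $L_t+A_t$, which proves the equality in (3).

For the inequality, write

$$\det(L_t+A_t)=\det L_t\,\det(I+X),\qquad X=L_t^{-1/2}A_tL_t^{-1/2}.$$

The matrix $X$ is antisymmetric, so its nonzero eigenvalues come in pairs $\pm\mathrm i\omega$. Each pair contributes $1+\omega^2$ to $\det(I+X)$ and $2\omega^2$ to $\|X\|_F^2$. Since $\kappa\ge1$, we have $L_t\succeq L$, and $L_t^{-1/2}L^{1/2}$ is a contraction. Therefore

$$\det(I+X)\le\exp(\tfrac12\|X\|_F^2)\le\exp\bigl(\tfrac12\|L^{-1/2}A_tL^{-1/2}\|_F^2\bigr).$$

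Next, $\det L_t/\det L=\det(I+Y)$, where $Y$ is the Gram matrix of the vectors $\sqrt{w_e(\kappa(t_e)-1)}\,L^{-1/2}b_e$. Hadamard's inequality bounds this determinant by the product of its diagonal entries. Consequently,

$$\mathbb E\exp(\xi\cdot z)\le\exp\bigl(\tfrac12\|L^{-1/2}A_tL^{-1/2}\|_F^2\bigr)\prod_e\Phi(t_e)\bigl(1+\rho_e(\kappa(t_e)-1)\bigr).\tag{11}$$

Now $\Phi(t)\le\exp(t^2/24)$ and $\kappa(t)\le1+t^2/12$. So the logarithm of the right side of (11) is at most half the right side of (4).

Each inequality used above is an equality through second order as $\xi\to0$. The second-order term of $\ln\mathbb E\exp(\xi\cdot z)$ is $\frac12\operatorname{Var}(\xi\cdot z)$. This proves (4), and with it the inequality in (3). ∎

**Corollary 5.3.** *Put $v_e=\operatorname{Var}z_e-\frac1{12}(1+2\rho_e)(1-\rho_e)^2$. For every positive $v\ge v_e$ and every $\varepsilon>0$,*

$$\Pr(|z_e|\ge\tfrac12+\varepsilon)\le2\exp\bigl(-\varepsilon^2/(2v)\bigr).$$

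*Proof.* Choose $\xi$ so that $\xi\cdot z=\theta z_e$. Then $t_e=\theta(1-\rho_e)$. In (11), the factor belonging to $e$ is at most

$$\Phi(t_e)\kappa(t_e)=\cosh(t_e/2)\le\exp(|\theta|/2).$$

Bounding the other factors as before gives $\mathbb E\exp(\theta z_e)\le\exp(|\theta|/2+v\theta^2/2)$. Apply Markov's inequality with $\theta=\pm\varepsilon/v$. ∎

### 5.3 A Closed Form for Independent Shares

**Theorem 5.4.** *If $w_{ij}=x_iy_j$ with $\sum x_i=\sum y_j=1$, then (5) holds. Without negligible states, so does (6).*

*Proof.* Both $K$ and its inner product are tensor products, so

$$\Pi_{ij,\,i'j'}=(\mathbf 1_{i=i'}-x_i)(\mathbf 1_{j=j'}-y_j).\tag{12}$$

Summing over $i',j'$ gives (6).

For (5), it suffices to treat the state $(1,1)$. Write $x=x_1$, $y=y_1$, $\bar x=1-x$ and $\bar y=1-y$. For $\xi\cdot z=\theta z_{11}$ and $i,j\ge2$, equation (12) gives

$$t_{11}=\bar x\bar y\theta,\qquad t_{i1}=-x\bar y\theta,\qquad t_{1j}=-\bar xy\theta,\qquad t_{ij}=xy\theta .$$

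Take district $1$ as the root. The diagonal entries of $L_t+A_t$ at district $i\ge2$ and party $j\ge2$ are $x_i\alpha$ and $y_j\alpha'$, where

$$\alpha=y\psi(x\bar y\theta)+\bar y\psi(-xy\theta),\qquad \alpha'=x\psi(-\bar xy\theta)+\bar x\psi(xy\theta).$$

Divide each row by its diagonal entry to obtain a matrix $I-Q$. The rows of $Q$ for districts $2,\dots,k$ are identical, as are those for parties $2,\dots,m$. By $\det(I-XY)=\det(I-YX)$, merging each of these classes into one vertex leaves $\det(I-Q)$ unchanged.

The merged matrix belongs to the $2\times2$ table with district shares $x,\bar x$ and party shares $y,\bar y$. Hence the determinant ratio in (3) is $\alpha^{k-2}(\alpha')^{m-2}$ times the ratio for that table.

In a $2\times2$ table, $\Lambda$ is generated by $(1,-1,-1,1)$. So $z_{11}$ is uniform there, with moment generating function $\Phi(\theta)$. Including the remaining factors $\Phi(t_e)$, we obtain

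$$\mathbb E\exp(\theta z_{11})=\Phi(\theta)\,\bigl[\alpha\,\Phi(x\bar y\theta)\Phi(xy\theta)\bigr]^{k-2}\bigl[\alpha'\,\Phi(\bar xy\theta)\Phi(xy\theta)\bigr]^{m-2}\,\Phi(xy\theta)^{(k-2)(m-2)}.$$

For every $\zeta$,

$$\bigl(y\psi(\bar y\zeta)+\bar y\psi(-y\zeta)\bigr)\Phi(\bar y\zeta)\Phi(y\zeta)=y\Phi(y\zeta)\exp(\bar y\zeta/2)+\bar y\Phi(\bar y\zeta)\exp(-y\zeta/2)=\Phi(\zeta).$$

The last equality comes from splitting $[-\frac12,\frac12]$ into intervals of lengths $\bar y$ and $y$.

With $\zeta=x\theta$, the first bracket equals $\Phi(x\theta)$. With $x$ in place of $y$ and $\zeta=-y\theta$, the second equals $\Phi(y\theta)$. The resulting product is the moment generating function of (5). ∎

Formula (6) reverses a familiar bias. In a biproportional table with independent shares, Jefferson's method works *against* the lists of large parties in large districts.

### 5.4 Asymptotic Behavior in Large Tables

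**Theorem 5.5.** *If $\max w/\min w\le R$, then (7) holds. If also $\beta=\frac12$ and $\mu\ge8RN_0$, then (8) holds.*

*Proof.* With unit conductances, the effective resistance between a district and a party is $(k+m-1)/(km)\le2/\mu$. Thus $b_e^\top L^{-1}b_e\le2/(\mu\min w)$. By the Cauchy-Schwarz inequality,

$$|(I-\Pi)_{ef}|=w_e\,|b_e^\top L^{-1}b_f|\le2R/\mu\qquad\text{for all }e,f.\tag{13}$$

Fix $e$ and put $t_f=\Pi_{ef}$. The matrix $D^{-1/2}\Pi D^{1/2}$ is a symmetric projection with diagonal entry $1-\rho_e$ at $e$. Therefore

$$\sum_{f\ne e}t_f^2\le R\rho_e\le2R^2/\mu,\qquad \sum_ft_f^2\le R.$$

Before the root is deleted, both $L$ and $A_t$ annihilate constant vectors. The last term of (4) depends only on the bilinear forms they induce modulo constants, so it may be computed on the vectors with sum zero. On that space, the eigenvalues of the Laplacian are at least $\mu\min w$. Hence

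$$\|L^{-1/2}A_tL^{-1/2}\|_F^2\le\frac{\frac12\sum_fw_f^2t_f^2}{(\mu\min w)^2}\le\frac{R^3}{2\mu^2}.$$

By (4), $v_e\le R^2/(2\mu)+R^3/(2\mu^2)\le R^3/\mu$. Corollary 5.3 now gives

$$\Pr(|z_e|\ge\tfrac12+\varepsilon)\le2\exp\bigl(-\varepsilon^2\mu/(2R^3)\bigr).\tag{14}$$

Coordinate $e$ defines a surjective homomorphism $K/\Lambda\to\mathbb R/\mathbb Z$. So $z_e$ minus its nearest integer is a uniform variable $U$ on $[-\frac12,\frac12]$. It follows that

$$\Pr(z_e\ne U)\le2\varepsilon+\Pr(|z_e|\ge\tfrac12+\varepsilon).$$

Take $\varepsilon=\sqrt{R^3(\ln\mu)/\mu}$ and use $\Pr(|U+c_e|\ge1)=\min\{1,(|c_e|-\frac12)_+\}$. This proves (7).

If $\beta=\frac12$, then $-c$ is a sum of $N_0$ columns of $I-\Pi$. By (13), $|c_e|\le2RN_0/\mu\le\frac14$. Summing (14) over the states with $\varepsilon=\frac14$ proves (8). ∎

For the Adams and Jefferson methods, take independent shares and no negligible states, and let $\mu\to\infty$ with $R$ fixed. By (6) and (7), a list's violation probability stays positive whenever $|(kx_i-1)(my_j-1)|$ exceeds $1$ by a fixed margin. It tends to one when this product is at least $3$.

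### 5.5 Seats Displaced by a Nonzero Allocation

**Theorem 5.6.** *Adding one negligible state transfers seats along a loop-erased random walk, in the two senses stated in Section 2.*

*Proof.* Take $o=i$.

For part 1, fix a path $P_0$ from $i$ to $j$. The new bias is $c'=c-(I-\Pi)\chi_{P_0}$. Put $z'_M=a'-q-c'$. Since $a'-a+\chi_{P_0}\in\Lambda$,

$$z'_M\equiv z_M-\Pi\chi_{P_0}\pmod\Lambda .$$

Let $(p,z,z')$ be a subsequential limit of $(p,z_M,z'_M)$. By Theorem 4.2, both $z$ and $z'$ are uniform on $V$ given $p$. So $z'$ is almost surely the only point of $V$ congruent to $z-\Pi\chi_{P_0}$.

Write $z=\Pi u$ with $u\in C_T$ as in Lemma 5.1, and let $P$ be the path from $i$ to $j$ in $T$. On $P$ we have $u_e=\chi_P(e)/2$. Thus $u-\chi_P$ is still in the cube, and $z-\Pi\chi_P\in V$. Since $\chi_P-\chi_{P_0}\in\Lambda$, this point is $z'$. The limit of $a'-a$ is therefore

$$z'-z+c'-c=-\Pi\chi_P-(I-\Pi)\chi_P=-\chi_P.$$

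Theorem 3.3 identifies the law of $P$.

For part 2, use the conductances $w_e=1/\ln(\delta(a_e)/\delta(a_e-1))$ in Definition 2.1. Let $d_e$ be the midpoint of $[\ln\delta(a_e-1),\ln\delta(a_e)]$. By Theorem 3.1, $a$ is optimal exactly when

$$u=D(d-\ln p-B^\top\varphi)$$

lies in the cube for some $\varphi$.

The map $\ln p\mapsto z=\Pi D(d-\ln p)$ is an affine isomorphism from $\mathbb R^E/\operatorname{im}B^\top$ to $K$. It carries the region yielding $a$ onto $\Pi[-\frac12,\frac12]^E=V$. So that region is bounded, and $z$ is uniform on $V$. By Lemma 5.1, we may choose $\varphi$ with $u\in C_T$, where $T$ is the weighted spanning tree.

Let $P$ be the tree path from $i$ to $j$. The scaled population $p_e\exp((B^\top\varphi)_e)$ equals $\delta(a_e-1)$ where $\chi_P(e)=1$, and equals $\delta(a_e)$ where $\chi_P(e)=-1$. The same $\varphi$ therefore certifies that $a-\chi_P$ is optimal for the new problem. Ties occur only on finitely many hyperplanes, so $a'=a-\chi_P$ almost surely. Theorem 3.3 completes the proof. ∎

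**Corollary 5.7.** *Consider a $k\times m$ table.*

1. *If the conductances in Theorem 5.6 are equal, the number $N$ of states that lose a seat along $P$ satisfies*
$$\Pr(N>\ell)=\prod_{s=1}^{\ell}\Bigl(1-\frac sk\Bigr)\Bigl(1-\frac sm\Bigr).$$
*For $k=m\to\infty$, this gives $\mathbb EN\sim\frac12\sqrt{\pi m}$.*
2. *Suppose $p$ has a density. Enlarge the house by one seat, assigned to a uniformly chosen pair of a district and a party. As $M\to\infty$, the probability that some state loses a seat tends to $(1-\frac1k)(1-\frac1m)$.*

*Proof.* A path with $N=\ell$ visits $\ell$ districts and $\ell$ parties. There are $\prod_{s=1}^{\ell-1}(k-s)(m-s)$ such paths. The number of spanning trees containing one of them is the minor of the unit Laplacian with its vertices deleted, namely

$$m^{k-\ell}k^{m-\ell}\Bigl(1-\Bigl(1-\frac\ell k\Bigr)\Bigl(1-\frac\ell m\Bigr)\Bigr).$$

There are $m^{k-1}k^{m-1}$ spanning trees in all, and the resulting probabilities telescope to the stated product. For $k=m$, the product is at most $\exp(-\ell^2/m)$ and is asymptotic to this when $\ell=O(\sqrt m)$. Summing over $\ell$ gives the mean.

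For part 2, read Theorem 5.6 in reverse. No state loses a seat exactly when $P$ is the single edge $ij$, that is, when $ij\in T$. Every spanning tree contains $k+m-1$ of the $km$ edges. ∎

Part 2 gives the limiting probability of the Alabama paradox in a biproportional table. It is the same for every population density and every method satisfying (1).

### 5.6 Numerical Behavior of the Probability Formula

At equal shares, $\Pi\mathbf 1=0$, so all five methods have the same limit law. Add one negligible state, and consider the ordinary state in the same district and party. Its bias is $-(k+m-1)/(km)$. Integrating (5) and applying Corollary 5.7 gives the following exact values under the limit law.

| Table | Violation probability before | Violation probability after | Expected number of states losing a seat |
|---|---|---|---|
| $2\times2$ | $0$ | $1/4$ | $5/4$ |
| $2\times3$ | $0$ | $1/6$ | $4/3$ |
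| $3\times3$ | $0$ | $173/1944$ | $121/81$ |

In these examples, every violation is caused by the nonzero allocation. As a square table with equal shares grows, the guaranteed seat displaces more states, yet it becomes exponentially unlikely to push any of them outside quota.

## 6. Conclusion

In a large house, the deviation from quota separates into two parts. The random part depends only on the binding guarantees and the limiting shares. The choice of divisor method and the nonzero allocations enter only through a translation. For two-way systems, the random part has an explicit determinant formula, and a guaranteed seat moves other seats along a loop-erased random walk whose mean is an electrical current.

The closest earlier results concern a single constraint. Seat biases were computed by Schuster, Pukelsheim, Drton and Draper (2003), following Pólya. Limit laws were obtained by Heinrich, Pukelsheim and Schwingenschlögl (2005) and by Janson (2014). Janson's Theorem 3.7 gives the limiting deviation

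$$(\beta-\tfrac12)(nw_e-1)+U+w_e\sum_{s=1}^{n-2}U_s,$$

and he uses it to compute probabilities of quota violations. Our equidistribution argument follows this line of work, and the interval splitting in Section 5.3 also appears in Janson's proof. For two vertices, the spanning tree in Lemma 5.1 reduces to his randomly chosen recipient of the last seat.

On the geometric side, de Jong and Shokrieh (2023) used the spanning tree tiling to compute $\mathbb E\|z\|^2$. Biproportional methods have been compared empirically by Maier, Zachariassen and Zachariasen (2010), and guaranteed seats in several dimensions were studied by Cembrano, Correa, Díaz and Verdugo (2024). We know of no earlier limit law for biproportional deviations from quota.

Two questions remain open. We give no rate of convergence in $M$, and the limit theorems do not cover growing tables in which many states have quotas of order one. Part 2 of Theorem 5.6, which is exact at finite house sizes, may be a starting point for both.
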